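\documentclass[10pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\mD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\rel}[1]{[#1]_+}
\newcommand{\Lip}[1]{\|#1\|_{\mathrm{Lip}}}
\newcommand{\RL}{\mathrm{Ridgeless}_L(\mD)}

\title[Ridgeless Interpolation with Deep ReLU Networks in $1D$]{Ridgeless Interpolation with Deep ReLU Networks in $1D$ Can Amplify the Lipschitz Constant Exponentially in the Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study fully connected ReLU networks of depth $L$ and unbounded width, with scalar input and output, that fit a dataset exactly using the smallest possible sum of squared weights. For $L=2$ these interpolants are never steeper than the data, and so they learn Lipschitz functions at the optimal uniform rate. We prove that both guarantees fail for deep networks. For every large $k$ there is a $1$-Lipschitz function whose noiseless samples on a uniform grid of size $m=e^{O(k)}$ force every minimum norm interpolant, of every depth $L\geq k+2$, to have Lipschitz constant $e^{\Omega(k)}$. On nearly uniform grids, the uniform error can exceed any prescribed multiple of the optimal rate $1/m$. In contrast, the mean absolute error has the optimal order at every depth, and minimizing the path norm preserves both guarantees. The proof shows that a network of small norm which fits our data must forget, within a bounded number of layers, on which side of a fold its input lay.
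\end{abstract}

\maketitle

\section{Introduction}
A wide neural network can fit its training data in many ways, and what it predicts elsewhere depends on which fit is selected. Weight decay is the most common explicit selection rule. Its effect on the parameters is transparent. To draw conclusions about generalization or robustness, however, one must know its effect on the function that the network computes.

For ReLU networks with one hidden layer this effect is well understood \cite{neyshabur,savarese,ongie}. In input dimension one, weight decay amounts to a penalty on the total variation of the derivative. The minimum norm interpolants have been described completely \cite{debarre,hanin}, and Hanin \cite{hanin} showed that their Lipschitz constant never exceeds that of the function generating the data. They therefore recover Lipschitz functions with the best possible uniform error, up to a constant.

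Much less is known for deeper networks, whose cost in function space is not convex and has no known formula. Recent work shows that in one dimension depth changes this cost, suitably normalized, by only a constant factor \cite{nakhleh}. This suggests that the shallow guarantees should persist, perhaps with a larger universal constant. To our knowledge it has been open whether they do. We show that they do not. Our contributions are:
\begin{enumerate}
\item We construct noiseless $1$-Lipschitz data on a uniform grid for which \emph{every} minimum norm interpolant of depth $L$ has Lipschitz constant at least $e^{cL}$. In terms of the sample size $m$, the amplification is a positive power of $m$ at all depths beyond $C\log m$. See Theorem \ref{T:main}(1).
\item We show that no bound of the form $C/m$, with $C$ independent of the depth, holds for the uniform error on nearly uniform grids. See Theorem \ref{T:main}(2).
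\item We record what survives. At all depths the amplification is at most $2m$ and the $L^1$ error on such grids is $O(1/m)$. Moreover the path norm, which is equivalent to weight decay when $L=2$, gives no amplification at greater depths. See Corollary \ref{C:positive}.
\end{enumerate}

\subsection{Setup and Informal Statement of Results}
A ReLU network of depth $L\geq2$ computes $f=z_L$, where
\[
z_1(x)=W_1x+b_1,\qquad z_{\ell+1}(x)=W_{\ell+1}\rel{z_\ell(x)}+b_{\ell+1},
\]
and $\rel{t}=\max\{0,t\}$ acts on each coordinate. The input $x\in[0,1]$ and the output are scalars. The hidden layers may have any finite widths. The weight decay cost and its homogeneous version are
\[
C(\theta)=\frac12\sum_{\ell=1}^L\|W_\ell\|_F^2,\qquad P(\theta)=\prod_{\ell=1}^L\|W_\ell\|_F .
\]
As in \cite{savarese,hanin}, biases are not penalized. We have $C\geq\frac L2P^{2/L}$, and equality can always be arranged by rescaling the layers without changing $f$. Hence $C$ and $P$ select the same functions.

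Consider a dataset
\[
\mD=\{(x_i,f_*(x_i)),\ i=0,\ldots,m\},\qquad 0=x_0<\cdots<x_m=1.
\]
We write $\RL$ for the set of functions computed by depth $L$ networks that fit $\mD$ exactly and minimize $C$ subject to doing so.\footnote{The minimum is attained. Projecting the rows of $W_{\ell+1}$ onto the span of the vectors $\rel{z_\ell(x_i)}$ reduces its rank to at most $m+1$. The contributions of the neurons of layer $\ell$ to $(z_{\ell+1}(x_i))_i$ then lie in a space of dimension $(m+1)^2$ at most. Multiplying all parameters attached to a neuron by $\sqrt t$ multiplies its contribution and its cost by $t$, so by linear programming $(m+1)^2$ neurons per layer suffice. Finally, a pre-activation of constant sign on the data can be shifted until it vanishes at some $x_i$, adjusting the next biases if necessary. This confines the search to a compact set.} Multiplying the labels by a constant multiplies this set by the same constant. All norms of functions are taken on $[0,1]$, so nothing below concerns extrapolation outside the range of the data.

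\begin{theorem}[Informal Statement of Theorem \ref{T:main}]
There are sawtooth datasets with slopes at most $1$ on which all sufficiently deep minimum norm interpolants insert, between the datapoints, additional oscillations that are exponentially steeper than the data.
\end{theorem}

The reason is as follows. The data are sampled from a repeated folding of the interval, in which each fold has a steep branch and a gentle one. Inputs that take the steep branch unusually often form teeth narrow enough to fall between the datapoints. To suppress those teeth while keeping the others, a network would have to remember which branches were taken. Such memory costs more weight norm than the teeth do.

\subsection{Statement of Results and Relation to Prior Work}
Our main result is the following.

\begin{theorem}\label{T:main}
For every $A\geq1$ there exist $c,C>0$ such that, for each sufficiently large integer $k$, the following statements hold for some $m\leq C^k$.
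\begin{enumerate}
\item There is a $1$-Lipschitz $f_*$ such that, with $x_i=i/m$,
\[
\Lip{f}\geq e^{ck}\qquad\text{for all }L\geq k+2\text{ and all }f\in\RL .
\]
\item There are a $1$-Lipschitz $f_*$ and inputs with $|x_i-i/m|\leq 1/(10m)$ such that
\[
\|f-f_*\|_{L^\infty}\geq \frac Am\qquad\text{for all }L\geq k+2\text{ and all }f\in\RL .
\]
\end{enumerate}
\end{theorem}

The proof is in \S\ref{S:pf}. The datasets are built in four steps.
\begin{enumerate}
\item[\underline{Step 1}] \textbf{Fold the interval.} Fix an integer $M\geq640A$, and put $p=M/(M+1)$ and $q=1-p$. Define
\[
T(x)=\min\Big\{\frac xq,\frac{1-x}p\Big\},\quad S(x)=\min\{2x,2-2x\},\quad H=\frac{(pq)^k}4,\quad F=H\cdot S\circ T^{k},
\]
where $T^k$ is the $k$-fold composition.
\item[\underline{Step 2}] \textbf{Weigh the teeth.} Call the $2^n$ maximal intervals on which $T^n$ is affine the \emph{cylinders of order $n$}. Each splits into a short and a long cylinder of order $n+1$, which take fractions $q$ and $p$ of its length. Give $[0,1]$ weight $1$, and pass a fraction $p$ of the weight of each cylinder to its short part and $q$ to its long part. Cylinders of order $k$ are called \emph{teeth}. A tooth reached by $N$ long choices has length $q^kM^N$ and weight $w=p^{k-N}q^N$. On it, $F$ rises from $0$ to $H$ and returns to $0$, with slopes $\pm w/2$.
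\item[\underline{Step 3}] \textbf{Hide the narrow teeth.} Put
\[
N_0=\lfloor qk/2\rfloor,\qquad \rho=q^kM^{N_0},\qquad m=\lfloor 1/(10\rho)\rfloor ,
\]
so that $10\rho\leq1/m\leq20\rho$ for large $k$. A tooth is \emph{hidden} if $N\leq N_0$ and \emph{visible} otherwise. Hidden teeth have length at most $\rho$, and the shortest visible teeth have length $M\rho$.
\item[\underline{Step 4}] \textbf{Sample.} For part (1), let $f_*$ be the linear interpolant of $F$ on the grid $i/m$. For part (2), let $f_*$ equal $F$ on visible teeth and $0$ on hidden ones, and move each grid point interior to a hidden tooth to the left endpoint of that tooth. In both cases $f_*(x_i)=F(x_i)$ for all $i$. At the very end we divide $f_*$ by its Lipschitz constant.
\end{enumerate}

Theorem \ref{T:main} should be compared with the result of \cite{hanin}: if $L=2$ and the network has an additional unpenalized linear unit, then every minimum norm interpolant satisfies
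\begin{equation}\label{E:shallow}
\Lip f\leq\Lip{f_*},\qquad\text{and hence}\qquad \|f-f_*\|_{L^\infty}\leq \Lip{f_*}\max_i\,(x_{i+1}-x_i).
\end{equation}
Our networks have no linear unit, but \eqref{E:shallow} does not depend on it.\footnote{Without the linear unit, the cost of a piecewise linear $f:\R\to\R$ is the larger of the total variation of $f'$ and $|f'(-\infty)+f'(\infty)|$, by \cite[Theorem 3.1]{savarese}. Suppose $|f'|$ somewhere exceeds the largest absolute slope $\Lambda$ of the data. Join the datapoints by segments and clip the two outer slopes to $[-\Lambda,\Lambda]$. This strictly decreases the first term and does not increase the second. Shrinking the outer slopes slightly then gives a cheaper interpolant.} The shallow univariate theory has since been extended to noisy labels \cite{joshi}, penalized biases \cite{boursier} and classification \cite{drabik}.

At greater depth, explicit univariate solutions are known for special architectures. Linear spline interpolation arises for models built from parallel subnetworks \cite{ergen}, and certain deep narrow models place kinks at reflections of the datapoints \cite{zeger}. For fully connected networks, the function spaces induced by weight decay and related penalties are studied in \cite{ongieparhi,nakhleh}, and the algorithmic stability of minimum norm interpolants in \cite{elharzli}.

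It is also known that weight decay drives most layers toward low rank when the depth greatly exceeds what the data require \cite{timor,jacot}. We need a different statement of this kind, Proposition \ref{P:thin}, which has exponentially small error and applies even when there are no spare layers. Iterated tent maps were used by Telgarsky \cite{telgarsky} to separate depths. Our Proposition \ref{P:shadow} is a version of the shadowing argument from hyperbolic dynamics \cite{katok}.

Our basic tool is a form of total variation. Let $v$ be a step function on a bounded interval, with values in a Euclidean space. Extend it by zero, write $\Delta v(x)$ for its jump at $x$, and set
\[
V(v):=\frac12\sum_x|\Delta v(x)|.
\]
The jumps at the two endpoints are included, and values at finitely many points are always ignored. Then $V$ is a norm, $\sup|v|\leq V(v)$, and $V(\one_Iv)\leq V(v)$ for any interval $I$. For scalar $v$, it equals the total size of the upward jumps, and also that of the downward jumps. Moreover,
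\begin{equation}\label{E:coarea}
V(v)=\int_0^\infty\Big(\#\{\text{components of }\{v>t\}\}+\#\{\text{components of }\{v<-t\}\}\Big)\,dt .
\end{equation}
In particular,
\begin{equation}\label{E:alt}
V(v)\geq\sum_i|v(\xi_i)|\qquad\text{if }\xi_1<\xi_2<\cdots\text{ and the signs of }v(\xi_i)\text{ alternate.}
\end{equation}
By a \emph{curve} we mean a continuous map on a compact interval with finitely many affine pieces. The next lemma is an elementary form of known bounds for the positive part of a function \cite{savare} and for univariate deep networks \cite{nakhleh}. We prove it because we will need its exact deficit.

\begin{lemma}\label{L:V}
For every scalar curve $g$,
\begin{equation}\label{E:relu}
V(\rel g')=\sum_{x:\,g(x)>0}\rel{-\Delta g'(x)}\leq V(g').
\end{equation}
For every curve $\Gamma$, we have $V((W\rel\Gamma+b)')\leq\|W\|_F\,V(\Gamma')$. In particular $V(f')\leq P(\theta)$ for every network.
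\end{lemma}
\begin{proof}
Extend $g$ by constants. Where $g>0$, the jumps of $\rel g'$ and $g'$ agree. Where $g\leq0$, the function $\rel g$ attains its minimum, so its derivative cannot jump down. Summing the downward jumps gives \eqref{E:relu}. If $a_j$ are the norms of the columns of $W$, then
\[
V((W\rel\Gamma)')\leq\sum_ja_jV(\Gamma_j')=\frac12\sum_x\sum_ja_j|\Delta\Gamma_j'(x)|\leq\|W\|_F\,V(\Gamma').
\]
The last claim follows by iteration, since $V(z_1')=\|W_1\|_F$.
\end{proof}

This lemma limits how badly deep interpolants can behave. Recall that the path norm \cite{neyshabur} is the number $|W_L|\cdots|W_1|$, with absolute values taken entrywise.

\begin{corollary}[Guarantees that hold at every depth]\label{C:positive}
Let $f_*$ be $1$-Lipschitz and $h=\max_i(x_{i+1}-x_i)$.
\begin{enumerate}
\item For all $L\geq2$ and $f\in\RL$, we have $\Lip f\leq2m$ and $\|f-f_*\|_{L^1}\leq mh^2$.
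\item For all $L\geq3$, every depth $L$ interpolant of minimal path norm satisfies \eqref{E:shallow}.
\end{enumerate}
\end{corollary}
\begin{proof}
Appending the layer $t\mapsto\rel{t+b}-b$, with $b$ large, increases the depth and changes neither the function on $[0,1]$, nor $P$, nor the path norm. Let $f_\mD$ be the linear interpolant of the data. Using one neuron at each of $x_0,\ldots,x_{m-1}$ represents it with $P\leq2m$. So every $f\in\RL$ has $\Lip f\leq V(f')\leq2m$. A jump of $f'$ of size $a$ inside $(x_i,x_{i+1})$ contributes at most $ah^2/8$ to $\|f-f_\mD\|_{L^1}$. Hence $\|f-f_\mD\|_{L^1}\leq mh^2/2$. Since $|f_\mD-f_*|\leq h/2\leq mh^2/2$, this proves (1).

For (2), applying \eqref{E:relu} neuron by neuron shows that the path norm is at least $V(f')$. By \eqref{E:coarea}, we can write $f_\mD'=\sum_jc_j\one_{(a_j,b_j)}$ with $\sum_j|c_j|=V(f_\mD')$. The function $-\rel{b-a-\rel{x-a}}$ has derivative $\one_{(a,b)}$ and path norm $1$. So every minimizer has $V(f')\leq V(f_\mD')$. On each $(x_i,x_{i+1})$, the function $f'$ takes a value at least $f_\mD'$ and a value at most $f_\mD'$. Thus the integrand in \eqref{E:coarea} for $f'$ dominates the one for $f_\mD'$. The two must then agree almost everywhere, which forces $\sup|f'|\leq\sup|f_\mD'|$.
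\end{proof}

Together, Theorem \ref{T:main} and Corollary \ref{C:positive} show that the worst amplification over all depths is $m^{\Theta(1)}$. Our exponent $c$ is very small, and we have not tried to improve it. We do not determine the first depth at which \eqref{E:shallow} fails, nor whether the amplification stays bounded when $L$ is fixed and $m\to\infty$. Our results concern global minimizers and make no claim about training dynamics.

\section{Proof of Theorem \ref{T:main}}\label{S:pf}
The argument is organized as follows. We first reduce the theorem to Proposition \ref{P:key}, which concerns any network that fits the visible teeth and has $P\leq1$. For such a network, Lemma \ref{L:V} is almost an equality at every layer. Proposition \ref{P:thin} deduces that at least every other layer is almost one dimensional. Propositions \ref{P:full}, \ref{P:cover} and \ref{P:speed} describe how the input interval is folded at these layers. Proposition \ref{P:shadow} then shows that a tooth on a slow branch is copied onto a fast branch, where it becomes much narrower. Finally, we show that the data cannot be fit without a slow branch.

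From now on $c,C>0$ denote constants that depend only on $M$ and may change from line to line. We take $k$ sufficiently large in terms of $M$. Nothing depends on the depth or the widths. Set
\[
\beta=\frac{\log q}{\log p}\geq4,\qquad\delta=2p^{N_0},\qquad\eps=\delta^{1/20},\qquad\gamma=\eps^{1/4},\qquad\eta=\gamma^{1/(2\beta^2)} .
\]
The numbers $\delta<\eps<\gamma<\eta$ all decay exponentially in $k$. We can therefore fix an integer $J$, depending only on $M$, with
\begin{equation}\label{E:J}
(3\sqrt\eps)^J\leq H/8 .
\end{equation}

\begin{proposition}\label{P:key}
Let $f$ be computed by a network of any depth with $P(\theta)\leq1$. Suppose $f=F$ at all points $i/m$ that lie in visible teeth. Then there exist $x,y\in[0,1]$ with
\begin{equation}\label{E:key}
|x-y|\leq\sqrt\eta\,M\rho\qquad\text{and}\qquad|f(x)-f(y)|\geq H/4 .
\end{equation}
\end{proposition}

Let us check that this implies Theorem \ref{T:main}. We have
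\[
T(x)=1-\frac1{pq}\Big(\sqrt p\,\rel{\sqrt p\,(q-x)}+\sqrt q\,\rel{\sqrt q\,(x-q)}\Big).
\]
Here the input weights have norm $1$ and the output weights have norm $1/(pq)$. The map $S$ is the case $p=q=1/2$. In a composition of such blocks, each intermediate weight matrix is the outer product of the input weights of one block and the output weights of the previous one. Hence $F$ is computed at depth $k+2$, and so at every larger depth, with $P=4H(pq)^{-k}=1$. Since $F$ fits both datasets of Step 4, before their final rescaling, Proposition \ref{P:key} applies to all $f\in\RL$ with $L\geq k+2$.

In part (1) we have $\Lip{f_*}\leq Hm\leq H/(10\rho)$. So \eqref{E:key} gives
\[
\frac{\Lip f}{\Lip{f_*}}\geq\frac{10}{4M\sqrt\eta}\geq e^{ck}.
\]
In part (2) the inputs move by at most $\rho\leq1/(10m)$, and $\Lip{f_*}=2H/(M\rho)$. The points in \eqref{E:key} therefore satisfy $|f_*(x)-f_*(y)|\leq2H\sqrt\eta\leq H/8$. Thus
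\[
\|f-f_*\|_{L^\infty}\geq\frac H{16}=\frac{M\rho}{32}\Lip{f_*}\geq\frac{M}{640\,m}\Lip{f_*}\geq\frac Am\Lip{f_*}.
\]
As $m\leq q^{-k}$, the theorem follows.

It remains to prove Proposition \ref{P:key}. Fix such an $f$. Rescaling the layers, we obtain a network that computes $g=f/P(\theta)$ and has $\|W_\ell\|_F=1$ for every $\ell$. From now on $z_\ell$ refers to this network. Each layer is a $1$-Lipschitz map, so
\begin{equation}\label{E:lip}
|z_{\ell+1}(x)-z_{\ell+1}(y)|\leq|z_\ell(x)-z_\ell(y)|\leq|x-y| .
\end{equation}
Write $g=G_\ell\circ z_\ell$, where $G_\ell$ consists of the layers after $\ell$. By Lemma \ref{L:V},
\begin{equation}\label{E:test}
V((G_\ell\circ\Gamma)')\leq V(\Gamma')\qquad\text{for every curve }\Gamma .
\end{equation}
We will apply this to curves other than $z_\ell$ itself.

We encode the data by testing the derivative at mean value points, as is done for shallow networks in \cite{savarese,hanin}. Each half of a visible tooth has length at least $5/m$. So it contains two grid points at which the values of $f$ differ by at least $H/2$. Since $P(\theta)\leq1$, between these there is a point $\xi$ at which $g'$ has the sign of $F'$ and $|g'(\xi)|\geq|F'(\xi)|$. We choose $\xi$ so that it is not a breakpoint of any $z_\ell$. Let $\nu$ be the measure with an atom of mass $|F'(\xi)|$ at each of these points, one for each half of each visible tooth. The signs of $g'$ alternate along the atoms, and the $\nu$-mass of a visible tooth is its weight.

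\begin{lemma}\label{L:nu}
The following hold.
\begin{enumerate}
\item The total mass of $\nu$ is at least $1-\delta$. Each atom has mass between $q^k/2$ and $\delta$.
\item Every interval $I\subseteq[0,1]$ satisfies $c|I|^\beta-\delta\leq\nu(I)\leq C|I|^{1/\beta}+\delta$.
\item Every interval $I\subseteq[0,1]$ with $|I|>\delta$ contains a visible tooth of length $M\rho$.
\item For every $\ell$ and every step function $\omega\geq0$ that is continuous at the atoms,
\begin{equation}\label{E:omega}
\int\omega\,d\nu\leq V(\omega z_\ell').
\end{equation}
\item We have $1-\delta\leq V(z_\ell')\leq1$ for every $\ell$, and $\sup|g'|\leq2\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Under the weights, $N$ is binomial with parameters $k$ and $q$. By the Chernoff bound, the hidden teeth have total weight at most $e^{-qk/8}\leq e^{-qk/(2M)}\leq p^{N_0}$. The weight of a single tooth lies between $q^k$ and $p^k$. This gives (1).

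Both the length and the weight of a cylinder of order $n$ lie between $q^n=p^{n\beta}$ and $p^n$. Let $n$ be least with $p^n<|I|/2$. Then $I$ contains a cylinder of order $n$, and $q^n\geq c|I|^\beta$. This gives the lower bound in (2) if $n\leq k$. If $n>k$, the bound is trivial because $q^n\leq\delta$. For the upper bound, take the largest $n\leq k$ with $q^n\geq|I|$. Then $I$ meets the interiors of at most two cylinders of order $n$, so $\nu(I)\leq2p^n\leq C|I|^{1/\beta}+\delta$.

In (3), the interval contains a cylinder of order $N_0$. Since $k\geq2N_0+1$, this cylinder contains a tooth with $N=N_0+1$.

For (4), we may assume $\omega>0$ by a limiting argument. Reparametrize $z_\ell$ so that its velocity at the point $z_\ell(x)$ is $\omega(x)z_\ell'(x)$. The functional $V$ depends only on the successive values of a step function. So \eqref{E:test} gives $V(\omega g')\leq V(\omega z_\ell')$, and \eqref{E:alt} gives \eqref{E:omega}.

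The first part of (5) follows from (4) with $\omega=1$ and from Lemma \ref{L:V}. For the second, insert any point $x$ with $g'(x)\neq0$ into the list of atoms, and delete the adjacent atom of the same sign, if there is one. Then \eqref{E:alt} gives $1\geq1-2\delta+|g'(x)|$.
\end{proof}

Call layer $\ell$ \emph{thin} if $1-\|W_\ell\|_{\mathrm{op}}^2\leq\eps^2$. Layers $1$ and $L$ have rank one, so they are thin. The next result rests on \eqref{E:relu}: a neuron that loses no variation is active at all of its concave kinks, and these make up half of its kinks.

\begin{proposition}[At least every other layer is thin]\label{P:thin}
For $2\leq\ell\leq L-1$, one of the layers $\ell$, $\ell+1$ is thin.
\end{proposition}
\begin{proof}
Write $z=z_\ell$, with coordinates $z^j$, and put $D(x)=\Delta z'(x)$. Write the columns of $W_{\ell+1}$ as $a_ju_j$, where $a_j\geq0$, $\sum_ja_j^2=1$ and $|u_j|=1$. Let $\zeta(x)$ be a unit vector with $\langle\zeta(x),\Delta z_{\ell+1}'(x)\rangle=|\Delta z_{\ell+1}'(x)|$. Then
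\[
2-2\delta\leq\sum_{x,j}a_j\langle\zeta(x),u_j\rangle\,\Delta\rel{z^j}'(x)\leq\sum_{x,j}a_j|\Delta\rel{z^j}'(x)|\leq\sum_{x,j}a_j|D_j(x)|\leq\sum_x|D(x)|\leq2 .
\]
So the three gaps between these four sums add up to at most $2\delta$. Consider a pair $(x,j)$ with $D_j(x)<0$. If $z^j(x)>0$, it contributes $\frac12a_j|D_j(x)|\,|\zeta(x)+u_j|^2$ to the first gap, all of whose terms are nonnegative. Otherwise, by \eqref{E:relu}, it contributes $2a_j|D_j(x)|$ to the second gap. Hence
\begin{equation}\label{E:gap12}
\sum_{x,j}a_j\rel{-D_j(x)}\,|\zeta(x)+u_j|^2\leq4\delta .
\end{equation}

Choose $x$ at random with probability proportional to $|D(x)|$. Independently, choose indices $i,j,l$, each with distribution $(a_j^2)_j$. Put $\hat D=D/|D|$, and let $\chi_j(x)\in\{\pm1\}$ be a sign of $D_j(x)$. The third gap equals $\frac12\sum_x|D(x)|\sum_j(\hat D_j-a_j\chi_j)^2$. By Cauchy--Schwarz,
\begin{equation}\label{E:gap3}
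\E_x\sum_ja_j|\hat D_j-a_j\chi_j|\leq2\sqrt\delta .
\end{equation}
We have $\E_x\hat D=0$, since the jumps of $z'$ sum to zero. So \eqref{E:gap12} and \eqref{E:gap3} imply
\begin{equation}\label{E:signs}
\E_j|\E_x\chi_j|\leq2\sqrt\delta,\qquad\E_{j,x}\big[\one_{\{\chi_j=-1\}}|\zeta+u_j|^2\big]\leq12\sqrt\delta .
\end{equation}

Let $d(i,j)=\min\{\Prob_x(\chi_i=\chi_j),\Prob_x(\chi_i\neq\chi_j)\}$. This is the Hamming distance modulo a global sign, so it satisfies the triangle inequality. Also
\[
d(i,j)\leq\Prob_x(\chi_i=\chi_j)=2\,\Prob_x(\chi_i=\chi_j=-1)+\tfrac12(\E_x\chi_i+\E_x\chi_j).
\]
Put $\pi(i,j)=d(i,j)|u_i-u_j|$. Since $|u_i-u_j|\leq\min\{2,\,|\zeta+u_i|+|\zeta+u_j|\}$, we find from \eqref{E:signs} that $\E\,\pi(i,j)\leq C\delta^{1/4}$. One of $|u_i-u_j|$ and $|u_i-u_l|$ is at least $|u_j-u_l|/2$. Using $d(i,j)\leq d(i,l)+d(l,j)$ in the second case, we obtain
\[
d(i,j)\,|u_j-u_l|\leq2\pi(i,j)+2\pi(i,l)+\pi(j,l).
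\]
Thus for some fixed $j$ the product of $\E_id(i,j)$ and $\E_l|u_j-u_l|$ is at most $C\delta^{1/4}$, and one of the factors is at most $C\delta^{1/8}$.

If this is the second factor, then $|W_{\ell+1}a|=|\E_lu_l|\geq1-C\delta^{1/8}$. If it is the first, choose signs $\sigma_i$ with $\sigma_i\E_x[\chi_i\chi_j]=1-2d(i,j)$, and let $w$ be the unit vector $(\sigma_ia_i)_i$. By Lemma \ref{L:V} and \eqref{E:gap3},
\[
|W_\ell^\top w|\geq V(\langle w,z'\rangle)\geq V(z')\,\E_x\big[\chi_j\langle w,\hat D\rangle\big]\geq(1-\delta)\big(1-2\E_id(i,j)-2\sqrt\delta\big).
\]
In either case one of the two matrices has operator norm at least $1-C\delta^{1/8}$. This suffices, since $\eps^2=\delta^{1/10}$.
\end{proof}

List the thin layers as $1=\ell_1<\ell_2<\cdots$. Let $e_n$ be a top left singular vector of $W_{\ell_n}$, and decompose
\[
Z_n:=z_{\ell_n}=s_ne_n+r_n,\qquad s_n=\langle e_n,Z_n\rangle .
\]
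The matrix $(I-e_ne_n^\top)W_{\ell_n}$ has Frobenius norm at most $\eps$. By Lemma \ref{L:V} and \eqref{E:lip},
\begin{equation}\label{E:side}
V(s_n')\leq1,\qquad\sup|r_n'|\leq V(r_n')\leq\eps,\qquad|r_{n+1}(x)-r_{n+1}(y)|\leq\eps|Z_n(x)-Z_n(y)| .
\end{equation}
We will also use the following estimate. If $V(v)\leq\eps$ and $|s_n'|\geq t>0$ on an interval $I$, then
\begin{equation}\label{E:divide}
V(\one_I\,v/|s_n'|)\leq3\eps/t^2 .
\end{equation}
Indeed, each interior jump is at most $|\Delta v|/t+\eps|\Delta s_n'|/t^2$, and each boundary jump is at most $\eps/t$.

We now fix a thin layer and drop the index $n$. To discount the places where $r'$ is not small compared to $s'$, put
\[
\psi=\mathrm{sgn}(s')\big[|s'|-|r'|/\sqrt\eps\big]_+,\qquad\omega=\psi/s'\in[0,1],
\]
with $\omega=0$ where $s'=0$. A \emph{bar of level $t>0$} is a maximal open interval $B$ on which $\psi>t$, or one on which $\psi<-t$. On a bar, $s$ is strictly monotone, $|s'|>t$ and $|r'|\leq\sqrt\eps|s'|$. Two bars that intersect are nested, and only finitely many intervals occur as bars. We write $\int_{\mathrm{bars}}$ for the sum over bars of level $t$, integrated in $t$. By \eqref{E:coarea}, the total measure of the bars is $V(\psi)$. Define the \emph{load} and the \emph{bend} of a bar by
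\[
\mu(B)=\int_B\frac{d\nu}{|s'|},\qquad b(B)=V(\one_B\,r'/|s'|).
\]
Applying \eqref{E:omega} to $\one_B/|s'|$ gives
\begin{equation}\label{E:load}
\mu(B)\leq1+b(B).
\end{equation}
Call a bar \emph{full} if $b(B)\leq\gamma$ and $\mu(B)\geq1-\gamma$. Let $U$ be the union of the full bars.

\begin{proposition}[Almost every bar is full]\label{P:full}
We have $\int_{U^c}\omega\,d\nu\leq20\gamma$. Moreover, every point $x$ with $|s'(x)|\geq\eta^2$ lies in a full bar of level at least $|s'(x)|/2$.
\end{proposition}
\begin{proof}
For a fixed value of $|r'|$, both $\psi$ and $s'-\psi$ are nondecreasing functions of $s'$. Both are $\eps^{-1/2}$-Lipschitz functions of $|r'|$. Hence
\begin{equation}\label{E:split}
V(\psi)+V(s'-\psi)\leq V(s')+2V(r')/\sqrt\eps\leq1+2\sqrt\eps .
\end{equation}
Next we bound the total bend. Put $y=r'/|s'|$ and fix a point $x$. The bars with an endpoint at $x$ have measure $|\Delta\psi(x)|$, and for each of them $\one_By$ jumps by at most $\sqrt\eps$ there. The bars containing $x$ have measure at most the smaller one-sided value of $|s'|$. Call this value $|s_-'|$, and use the subscript $+$ for the other side. If there are any such bars, then
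\[
|s_-'|\,|y_+-y_-|=\big|r_+'-r_-'-(|s_+'|-|s_-'|)\,y_+\big|\leq|\Delta r'(x)|+\sqrt\eps\,|\Delta s'(x)| .
\]
Summing over $x$ yields
\[
\int_{\mathrm{bars}}b\leq V(r')+\sqrt\eps\,\big(V(s')+V(\psi)\big)\leq4\sqrt\eps .
\]
We have $\omega=\int_{\mathrm{bars}}\one_B/|s'|$. Therefore $\int\omega\,d\nu=\int_{\mathrm{bars}}\mu$ and $V(\omega r')\leq4\sqrt\eps$. By \eqref{E:omega} and \eqref{E:split},
\[
\int(1-\omega)\,d\nu\leq V(s'-\psi)+V(r')+V(\omega r')\leq1-V(\psi)+7\sqrt\eps .
\]
It follows that $\int_{\mathrm{bars}}\mu\geq V(\psi)-8\sqrt\eps$, and so
\[
\int_{\mathrm{bars}}(1+b-\mu)\leq12\sqrt\eps .
\]
The integrand is nonnegative by \eqref{E:load}. By Markov's inequality, the bars that are not full have measure at most $16\sqrt\eps/\gamma=16\gamma$. By \eqref{E:load}, their total load is at most $20\gamma$. This proves the first claim.

If $|s'(x)|=a\geq\eta^2$, then $|\psi(x)|\geq a-\sqrt\eps\geq3a/4$. The bars containing $x$ with levels in $(a/2,3a/4)$ have measure $a/4>16\gamma$, so one of them is full.
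\end{proof}

A full bar uses up almost all the variation that the later layers can produce from one straight passage. This forces the ranges of $s$ on different full bars to overlap. Call an open interval $K$ a \emph{track} for the given thin layer if
\[
|K|\geq\eta^{\beta+1}\qquad\text{and}\qquad|s(x)-s(y)|\geq\eta^2|x-y|\quad\text{for }x,y\in K .
\]
Write $K^\circ$ for the middle third of $K$.

\begin{proposition}[Full bars cover every track]\label{P:cover}
If $B$ is a full bar and $K$ is a track, then $s(K^\circ)\subseteq s(B)$.
\end{proposition}
\begin{proof}
Suppose that the interval $s(B)$ misses $s(y)$ for some $y\in K^\circ$. Replacing $e$ by $-e$ if necessary, we may assume that $s<s(y)$ on $B$. The function $s$ is monotone on $K$. Let $I$ be the open outer sixth of $K$ on which it is largest. Then $s(I)$ lies above $s(B)$, at distance at least $\eta^{\beta+3}/6$.

Define a curve $\Gamma(t)=te+R(t)$, for $\inf s(B)\leq t\leq\sup s(I)$, as follows. Put $R(s(x))=r(x)$ for $x\in B\cup I$, and interpolate linearly between $s(B)$ and $s(I)$. The values of $r$ differ by at most $\eps$. Splitting $R'$ into its three parts and using \eqref{E:divide}, we get
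\[
V(\Gamma')\leq1+b(B)+\frac{6\eps}{\eta^{\beta+3}}+\frac{3\eps}{\eta^4}\leq1+2\gamma .
\]
Now apply the remaining layers of the network to $\Gamma$. For each atom $\xi\in B\cup I$, the resulting function has derivative $g'(\xi)/s'(\xi)$ at $t=s(\xi)$. These values alternate in sign within $s(B)$ and within $s(I)$. After we discard at most one atom of $I$, they alternate throughout. By \eqref{E:alt}, \eqref{E:test} and $|s'|\leq1$,
\[
\mu(B)+\nu(I)-\delta\leq1+2\gamma .
\]
So $\nu(I)\leq4\gamma=4\eta^{2\beta^2}$. But Lemma \ref{L:nu}(2) gives $\nu(I)\geq c\eta^{\beta(\beta+1)}-\delta$, a contradiction.
\end{proof}

We restore the index $n$, and write $\lambda_n=\sup|s_n'|$. We must next rule out that a few layers break all the branches into tiny pieces at once.

\begin{proposition}[The top speed decays gradually]\label{P:speed}
If $\lambda_n\geq\eta^2$, then $\ell_n<L$ and $\lambda_{n+1}\geq c\lambda_n$.
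\end{proposition}
\begin{proof}
The first claim holds because $\sup|g'|\leq2\delta$. By Proposition \ref{P:full}, there is a full bar $B$ of level at least $\lambda_n/2$. Let $\Gamma$ be $Z_n|_B$, reparametrized to have velocity $Z_n'/|s_n'|=\pm e_n+y$. Then $V(y)=b(B)\leq\gamma$. Let $\varphi$ be $s_{n+1}|_B$ in the same parametrization. By \eqref{E:omega} and \eqref{E:divide},
\[
V(\varphi')\geq V(\one_BZ_{n+1}'/|s_n'|)-V(\one_Br_{n+1}'/|s_n'|)\geq\mu(B)-12\eps/\eta^4\geq1-2\gamma .
\]
By Proposition \ref{P:thin}, $\varphi$ is obtained from $\Gamma$ by one or two ReLU layers. In the first case we append an identity layer. The following lemma then gives a point of $B$ at which $|s_{n+1}'|\geq\kappa|s_n'|\geq\kappa\lambda_n/2$, as required.
\end{proof}

\begin{lemma}
There is an absolute constant $\kappa>0$ with the following property. Let $\Gamma$ be a curve on an interval $I$ with $\Gamma'=e+y$, where $e$ is a constant unit vector and $V(y)\leq\kappa$. Let $v=W\rel\Gamma+b$ and $\varphi=\langle u,\rel v\rangle$, where $\|W\|_F\leq1$ and $|u|\leq1$. If $V(\varphi')\geq1-\kappa$, then $\sup|\varphi'|\geq\kappa$.
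\end{lemma}
\begin{proof}
Subscripts in this proof denote coordinates or rows. Suppose $\sup|\varphi'|<\kappa$. By Minkowski's inequality, $\sum_jV(y_j)^2\leq\kappa^2$. If $V(y_j)<|e_j|$, then $\Gamma_j$ is strictly monotone, and we let $A_j$ be the interval $\{\Gamma_j>0\}$. Otherwise we put $A_j=\emptyset$. In both cases, using \eqref{E:relu} in the second,
\[
\rel{\Gamma_j}'=e_j\one_{A_j}+E_j,\qquad V(E_j)\leq2V(y_j).
\]
In the interior of $I$, the function $e_j\one_{A_j}$ has at most one jump. This jump equals $+|e_j|$, and we call its location $t_j$.

Let $\zeta(x)\in\{\pm1\}$ be a sign of $\Delta\varphi'(x)$. Removing the two boundary jumps, we have
\[
2-4\kappa\leq\sum_{x\text{ interior}}\ \sum_i\zeta(x)\,u_i\,\Delta\rel{v_i}'(x).
\]
By Lemma \ref{L:V}, the upward jumps of $\rel{v_i}'$ total at most $(1+\kappa)|W_i|$. So upward jumps contribute at most $1+\kappa$ to this sum. A downward jump contributes positively only if $v_i(x)>0$ and $\zeta(x)u_i<0$. Its size is then at most
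\[
\sum_{j:\,t_j=x}\rel{-W_{ij}}|e_j|+\sum_j|W_{ij}|\,|\Delta E_j(x)| .
\]
The terms involving $E_j$ contribute at most $4\kappa$ in total. Let $\Sigma$ be the set of pairs $(i,j)$ for which $t_j$ exists, $v_i(t_j)>0$, $\zeta(t_j)u_i<0$ and $W_{ij}<0$. Let $R_{ij}=|u_i||e_j|$, and let $R_\Sigma$ be $R$ with the entries outside $\Sigma$ set to zero. We have shown that $\langle-W,R_\Sigma\rangle\geq1-9\kappa$. Since $W$ and $R$ have Frobenius norm at most $1$, it follows that
\[
\|R_\Sigma\|_F^2\geq1-18\kappa,\qquad\|W+R\|_F\leq\|W+R_\Sigma\|_F+\|R-R_\Sigma\|_F\leq2\sqrt{18\kappa}.
\]
Consequently, uniformly in $x$,
\[
\varphi'(x)=-\Big(\sum_{i:\,v_i(x)>0}u_i|u_i|\Big)Q(x)+O(\sqrt\kappa),\qquad Q=\sum_j|e_j|\,e_j\one_{A_j}.
\]
Call $j$ good if $\sum_{i:(i,j)\in\Sigma}u_i^2\geq3/4$. By Markov's inequality, $\sum_{j\text{ good}}e_j^2\geq1-72\kappa$. If $j$ is good, the neurons $i$ with $(i,j)\in\Sigma$ are active near $t_j$, and their coefficients $u_i$ share one sign. So the bracket has absolute value at least $1/2$ near $t_j$.

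The function $Q$ is nondecreasing on $I$. It grows by at least $1-72\kappa$ from just before the leftmost good $t_j$ to just after the rightmost one. At one of these two places, $|\varphi'|\geq1/4-O(\sqrt\kappa)$. This is a contradiction if $\kappa$ is small.
\end{proof}

We can now choose the layers on which to work. We have $\lambda_1=1$, while the top speed at the last thin layer is at most $2\delta$. Let $n_0$ be the first index with $\lambda_{n_0}\leq\eta$. Applying Proposition \ref{P:speed} a total of $2J+1$ times, we see that thin layer $n_0+2J$ exists and has $\lambda_{n_0+2J}\geq c\eta$. By Proposition \ref{P:full}, it has a full bar $K$ of level at least $c\eta$. Then $\nu(K)\geq c\eta\,\mu(K)$, so $|K|\geq c\eta^\beta$ by Lemma \ref{L:nu}(2).

A bar is also traversed quickly at all earlier thin layers. Indeed, if $B$ is a bar of level $t$ at thin layer $n'$, then \eqref{E:lip} and \eqref{E:side} give
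\begin{equation}\label{E:back}
|s_n(x)-s_n(y)|\geq|Z_{n'}(x)-Z_{n'}(y)|-\eps|x-y|\geq(t-\eps)|x-y|
\end{equation}
for all $n\leq n'$ and $x,y\in B$. In particular, for some constant $c_1>0$,
\begin{equation}\label{E:K}
|s_n(x)-s_n(y)|\geq c_1\eta\,|x-y|\qquad\text{for }x,y\in K\text{ and }n\leq n_0+2J ,
\end{equation}
and $K$ is a track at all of these layers. This is the fast branch onto which teeth get copied.

\begin{proposition}[A slow full bar produces a steep oscillation]\label{P:shadow}
Let $n_0<n\leq n_0+J$. If some full bar $B$ at thin layer $n$ has $\sup_B|s_n'|\leq\frac12c_1\eta^{3/2}$, then \eqref{E:key} holds for some pair of points.
\end{proposition}
\begin{proof}
Let $x$ be any point with $s_n(x)\in s_n(K^\circ)$. We construct $y_0,\ldots,y_J\in K$ such that
\begin{equation}\label{E:shadow}
s_{n+i}(y_i)=s_{n+i}(x),\qquad d_i:=|Z_{n+i}(x)-Z_{n+i}(y_i)|\leq\eps^{1+i/2},
\end{equation}
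and $|y_{i+1}-y_i|\leq d_i/(c_1\eta)$. Choose $y_0\in K^\circ$ with $s_n(y_0)=s_n(x)$. Then $d_0=|r_n(x)-r_n(y_0)|\leq\eps$.

Suppose $y_0,\ldots,y_i$ have been chosen. The steps so far total at most $2\eps/(c_1\eta)$, so $y_i$ is at distance at least $|K|/4$ from the ends of $K$. By \eqref{E:lip}, the values of $s_{n+i+1}$ at $x$ and at $y_i$ differ by at most $d_i$. By \eqref{E:K} and the intermediate value theorem, some $y_{i+1}\in K$ within $d_i/(c_1\eta)$ of $y_i$ has $s_{n+i+1}(y_{i+1})=s_{n+i+1}(x)$. Only the components $r_{n+i+1}$ now differ, so \eqref{E:side} gives
\[
d_{i+1}\leq\eps\,|Z_{n+i}(x)-Z_{n+i}(y_{i+1})|\leq\eps\Big(1+\frac1{c_1\eta}\Big)d_i\leq\sqrt\eps\,d_i .
\]
This proves \eqref{E:shadow}. Write $Y(x)=y_J$. By \eqref{E:lip}, \eqref{E:J} and $P(\theta)\leq1$,
\[
|f(x)-f(Y(x))|\leq d_J\leq H/8 .
\]

By Proposition \ref{P:cover}, the points $x\in B$ with $s_n(x)\in s_n(K^\circ)$ form an interval of length at least $|s_n(K^\circ)|\geq\eta^{\beta+3}/3>\delta$. By Lemma \ref{L:nu}(3), this interval contains a visible tooth of length $M\rho$. So it contains grid points $x,\tilde x$ with $|x-\tilde x|\leq M\rho$ and $|f(x)-f(\tilde x)|\geq H/2$. Then $|f(Y(x))-f(Y(\tilde x))|\geq H/4$. On the other hand, by \eqref{E:K} and \eqref{E:shadow},
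\[
c_1\eta\,|Y(x)-Y(\tilde x)|\leq|s_{n+J}(x)-s_{n+J}(\tilde x)|\leq|Z_n(x)-Z_n(\tilde x)|\leq\big(\tfrac12c_1\eta^{3/2}+\eps\big)M\rho .
\]
Hence $|Y(x)-Y(\tilde x)|\leq\sqrt\eta\,M\rho$.
\end{proof}

The following statement therefore completes the proofs of Proposition \ref{P:key} and Theorem \ref{T:main}.

\begin{proposition}[A slow full bar exists]
For some $n$ with $n_0<n\leq n_0+J$, thin layer $n$ has a full bar $B$ with $\sup_B|s_n'|\leq\frac12c_1\eta^{3/2}$.
\end{proposition}
\begin{proof}
Suppose not. We will show that almost all of $\nu$ is then carried by long bars at layer $n_0$, which is incompatible with the concentration of $\nu$ near $0$.

We first claim that each atom $\xi$ has $\omega_n(\xi)\geq1/2$ for some $n$ with $n_0<n\leq n_0+J$. If $\omega_n(\xi)<1/2$, then $|s_n'(\xi)|\leq2|r_n'(\xi)|/\sqrt\eps$. By \eqref{E:side}, this implies
\[
|Z_n'(\xi)|\leq3|r_n'(\xi)|/\sqrt\eps\leq3\sqrt\eps\,|Z_{n-1}'(\xi)| .
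\]
If this happened for all $J$ values of $n$, then \eqref{E:J} would give $|g'(\xi)|\leq H/8<q^k/2$, contrary to the choice of $\xi$. This proves the claim. By Proposition \ref{P:full}, the sets $U_n$ for these $n$ together cover all but $40J\gamma$ of the mass of $\nu$.

Fix one such $n$. Call a maximal open interval on which $s_n$ is strictly monotone a \emph{lap}. Each bar lies in a lap. By \eqref{E:coarea}, the maxima of $|s_n'|$ over the different laps sum to at most $V(s_n')\leq1$. By our assumption, the maximum exceeds $\frac12c_1\eta^{3/2}$ on each lap that contains a full bar. So there are at most $C\eta^{-3/2}$ such laps. By Proposition \ref{P:full}, each of them contains a full bar $B^*$ of level at least $\frac14c_1\eta^{3/2}$. We fix one and call it the \emph{main bar} of the lap.

By Proposition \ref{P:cover}, all full bars in a lap contain the part of that lap which $s_n$ maps to $s_n(K^\circ)$. Hence they are nested. By \eqref{E:load}, the largest of them, say $B$, satisfies
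\[
\nu(B\setminus B^*)\leq\mu(B)-\mu(B^*)\leq2\gamma .
\]
Let $\Omega$ be the union of the main bars over all $J$ layers. It is a union of at most $C\eta^{-3/2}$ intervals, and we have shown that
\[
\nu(\Omega^c)\leq C\gamma\eta^{-3/2}.
\]
By Lemma \ref{L:nu}(2), each component of $[0,1]\setminus\Omega$ has length at most $C(\gamma\eta^{-3/2})^{1/\beta}\leq\eta^\beta$. So $\Omega$ has length at least $1/2$, and some main bar $K_1$ has length at least $c\eta^{3/2}$.

We now transfer this information to thin layer $n_0$. By \eqref{E:back}, the function $s_{n_0}$ expands distances by a factor of at least $c\eta^{3/2}$ on each main bar. This has two consequences. First, $\omega_{n_0}\geq1/2$ on $\Omega$, so Proposition \ref{P:full} gives
\begin{equation}\label{E:rest}
\nu(U_{n_0}^c)\leq40\gamma+\nu(\Omega^c)\leq\eta .
\end{equation}
Second, $K_1$ is a track at layer $n_0$, with $|s_{n_0}(K_1^\circ)|\geq c\eta^3$. By Proposition \ref{P:cover} and $|s_{n_0}'|\leq1$, every full bar at layer $n_0$ has length at least $c\eta^3$.

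Finally, choose $i\leq k$ with $5\eta\leq p^i\leq10\eta$, and consider the cylinder $I=[0,q^i]$. Its weight is $p^i$, so $\nu(I)\geq5\eta-\delta\geq4\eta$. Its length is at most $(10\eta)^\beta$, and $\beta\geq4$. So every full bar at layer $n_0$ is more than twice as long as $I$. Those that meet $I$ therefore all contain $(q^i,2q^i)$, and are nested. By \eqref{E:load}, the largest of them has $\nu$-mass at most $(1+\gamma)\lambda_{n_0}\leq2\eta$. Together with \eqref{E:rest}, this gives $\nu(I)\leq3\eta$, a contradiction.
\end{proof}

\end{document}
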